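# Complete and Optimal Runtime Monitoring of Supermartingale Certificates in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A supermartingale certificate bounds the drift of a function of the system state. Giacobbe et al. (2026) showed how to monitor such a bound along one trajectory with a controlled false-alarm probability. In continuous time, their theorem needs an absorbed process and an upper bound on the drift allowed between samples, and this bound can hide violations. We prove that missed violations are unavoidable under deterministic sampling, and we construct a randomly sampling monitor that needs neither assumption. Its alarms quantify the violation on the realised trajectory. If the allowed drift is bounded above on the sublevel sets of the certificate, the monitor almost surely detects every recurrent violation by a jump diffusion, at any positive average sampling rate. If this rate tends to infinity, however slowly, the alarm time matches a first-order lower bound that holds even for monitors observing the entire path. For other certificates, we determine which part of a violation sampling can reveal.

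## 1 Introduction

Supermartingale certificates prove safety, reachability and recurrence of stochastic systems through a local inequality: the drift of a function $f$ of the state is at most an allowance $l$. The inequality is checked against a model, so it may fail for the deployed system. Giacobbe, Henzinger, Kueffner, Yu and Žikelić (2026) proposed to test it at runtime by betting on the observed increments of $f$. Their main result (Theorem 2 there) bounds by $\delta$ the probability of an alarm before some observation interval has positive expected excess drift.

In continuous time, the allowance accumulated between two samples is not observed. Their monitor replaces it by an upper bound, and assumes that the process is absorbed when it leaves the region where the inequality applies. Their detection guarantee covers persistent violations that exceed the resulting slack, with a stake tuned to the violation. Which violations can be detected from samples at all, and how soon?

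We answer this question by sampling at exponentially distributed gaps. The allowance at a single such sample is an unbiased estimate of the allowance accumulated since the previous one, so betting incurs no slack. A countable family of betting strategies then extracts evidence at the best possible rate, without knowledge of the dynamics.

We make three contributions. First, we strengthen the validity theorem: it holds without absorption and without a bound on the accumulated allowance, and it bounds the probability of an alarm in terms of the violation that actually occurred (Theorem 2). Second, we construct one monitor per certificate that detects recurrent violations almost surely, including null recurrent ones (Theorem 4). For ergodic systems it alarms by time $(1+o(1))\log(1/\delta)/I$, with an explicit rate $I$. The dynamics need no continuity, mixing rate or stationary moments. Third, we prove that this rate cannot be improved (Theorem 5), and that deterministic monitors, even adaptive ones, miss some permanent violations (Theorem 6).

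## 2 Runtime monitoring in continuous time

**Certificate.** Let $\mathcal X=\mathbb R^d$. A *certificate* is a pair of measurable functions $f:\mathcal X\to[0,\infty)$ and $l:\mathcal X\to(-\infty,\infty]$. A function that is bounded below is first shifted to be nonnegative. The value $l(x)=\infty$ means that the drift is unconstrained at $x$. Thus a condition on a region $\mathcal S$, which the system may leave and re-enter, has $l=\infty$ outside $\mathcal S$.

**Process.** The system $(X_t)_{t\ge0}$ is right-continuous and adapted to a complete, right-continuous filtration. It need not be Markov. Write $F_t=f(X_t)$. Throughout, we assume that there is a progressively measurable *drift* $\beta$ such that

$$
F_t-F_0-\int_0^t\beta_s\,ds\ \text{ is a càdlàg local supermartingale},\qquad
\int_0^t\big(|\beta_s|+l^-(X_s)\big)\,ds<\infty \tag{1}
$$

almost surely for all $t$. The certificate *holds* if $\beta$ can be chosen so that, almost surely, $\beta_t\le l(X_t)$ for almost every $t$. The *accumulated violation* is

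$$
A_t:=\int_0^t\frac{(\beta_s-l(X_s))_+}{F_s}\,ds\in[0,\infty],\qquad 0/0:=0 .
$$

The absorbed processes of Giacobbe et al. satisfy (1), with $\beta_t=\mathcal Af(X_t)$ for the generator $\mathcal A$, and $l=0$ outside $\mathcal S$.

**Example 1 (A vehicle stuck on a circle).** Let $d=3$, and let $\varsigma$ be a bounded smooth function with $\varsigma(v)=v$ on $[-1,1]$. Put

$$
f(x)=x_1^2+x_2^2,\qquad l(x)=\varsigma(x_3)\,\frac{f(x)}{1+f(x)} .
$$

The vehicle must approach the vertical axis at negative heights, and may move away from it at positive heights. The deployed vehicle instead rotates, $X_t=(\cos t,\sin t,-1)$. Its drift is $0$ and its allowance is $-1/2$. The certificate therefore fails at every instant, and $A_t=t/2$.

**Monitor.** A *sampling monitor* has a random seed, independent of the system. It observes $X$ at strictly increasing times, starting at $0$. After each observation, measurable functions of the seed and the observations so far decide whether to alarm and when to sample next. It is *deterministic* if it has no seed; this is the definition used by Giacobbe et al.

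A *path monitor* is more powerful: whether it has alarmed by time $t$ may be any measurable function of the seed and $(X_s)_{s\le t}$. In both cases $\tau$ denotes the physical time of the first alarm.

**Problem statement.** A monitor is *valid at level $\delta\in(0,1)$* if $\mathbb P(\tau<\infty)\le\delta$ for every process for which the certificate holds. We seek a valid sampling monitor, built from $(f,l)$ alone, that alarms as early as possible when the certificate fails.

**Challenge.** Between two samples, the system may visit states with a large allowance, and such visits can justify an observed increase of $f$. The extent of this difficulty is governed by the *critical level*

$$
K:=\sup\{c\ge0:\ l\text{ is bounded above on }\{f\le c\}\}\in[0,\infty],\qquad \sup\varnothing:=0 .
$$

The model-free bounds of Giacobbe et al. require $f$ to be bounded below and $l$ to be bounded above, and then $K=\infty$. A barrier condition with $l=0$ on $\{f<c\}$ and $l=\infty$ elsewhere has $K\ge c$.

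## 3 Runtime monitoring as betting at random times

We first define scores that have no slack. We then prove validity for all betting strategies, and finally choose strategies that give completeness and optimal delay.

### 3.1 Scoring schemes

**Assumptions.** A *scoring pair* $(\varphi,\ell)$ consists of a concave nondecreasing $C^2$ function $\varphi:[0,\infty)\to[0,\infty)$ and a measurable function $\ell:\mathcal X\to\mathbb R$ such that

$$
\varphi'(f)\,l\le\ell\le\Lambda\qquad(0\cdot\infty:=0)
$$

for a constant $\Lambda\in(0,\infty)$. If $l$ is bounded above, one may take $\varphi(v)=v$ and $\ell=l$. In general, one takes $\varphi$ constant above some level smaller than $K$. These requirements involve only the certificate.

**Scoring.** The monitor's clock *ticks* at $T_0=0$ and $T_{n+1}=T_n+e_n/q_n$. The $e_n$ are independent standard exponential variables, independent of the system and of any other coins. The rate $q_n>0$ may depend on these coins and on the observations up to $T_n$. Define

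$$
B_n:=\varphi(F_{T_n})+\frac{\Lambda}{q_n},\qquad
W_n:=\frac1{B_n}\left(\varphi(F_{T_{n+1}})-\varphi(F_{T_n})-\frac{\ell(X_{T_{n+1}})}{q_n}\right)\ge-1 .
$$

The reason for the last term is the following identity, familiar from estimation under random sampling (Duffie and Glynn, 2004). If $T$ is exponential with rate $q$ and independent of $X$, then

$$
\mathbb E\big[\ell(X_T)/q\mid X\big]=\int_0^\infty e^{-qt}\ell(X_t)\,dt=\mathbb E\Big[\int_0^T\ell(X_t)\,dt\ \Big|\ X\Big].
$$

Let $\mathcal H_n$ comprise the history of the system up to $T_n$, the coins, and $e_0,\dots,e_{n-1}$.

**Lemma 1 (Score validity).** *For every $\mathcal H_n$-measurable $\lambda_n\in[0,1]$,*

$$
\mathbb E\left[(1+\lambda_nW_n)\exp\Big(-\int_{T_n}^{T_{n+1}}\frac{(\beta_t-l(X_t))_+}{F_t}\,dt\Big)\ \Big|\ \mathcal H_n\right]\le1 .
$$

### 3.2 Monitoring under general betting strategies

Let $\mathcal F_n\subseteq\mathcal H_n$ be the monitor's information at $T_n$. A stake $\lambda_n\in[0,1]$ is *admissible* if it is $\mathcal F_n$-measurable. The wealth is $M_n=\prod_{k<n}(1+\lambda_kW_k)$. The monitor alarms at $\tau=T_{n_\delta}$, where $n_\delta=\inf\{n:M_n\ge1/\delta\}$, and $\tau=\infty$ if $n_\delta=\infty$. The funded mixtures of Giacobbe et al. are included: their stake is the capital-weighted average of the experts' stakes, with stake zero on the reserve.

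**Theorem 2 (Validity).** *For every certificate, every process satisfying (1), every scoring pair, and all admissible rates and stakes,*

$$
\mathbb E\big[e^{-A_\tau};\ \tau<\infty\big]\le\delta . \tag{2}
$$

*Hence $\mathbb P(\tau<\infty,\ A_\tau\le s)\le\delta e^{s}$ for every $s\ge0$, and the monitor is valid at level $\delta$. Moreover, with $\mu_k=\mathbb E[W_k\mid\mathcal F_k]$,*

$$
\mathbb E\Big[\prod_{k<n_\delta}\big(1+\lambda_k(\mu_k)_+\big)^{-1};\ \tau<\infty\Big]\le\delta . \tag{3}
$$

Inequality (3) is elementary. It holds for any adapted scores that are at least $-1$, in discrete or continuous time. Applied to the scores of Giacobbe et al., it gives their theorem, because the product equals one on the events they consider.

Inequality (2) is the new statement. A conditional mean over an interval can be positive because of paths that the system did not take. By contrast, (2) says that, except with probability $\delta$, an alarm implies a violation on the realised trajectory. It also bounds the size of that violation from below. Lemma 1 and Theorem 2 are proved in Appendix B.

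**Detection power.** For power statements we consider *Itô–Markov* systems. These are càdlàg time-homogeneous Markov processes such that, under the law $\mathbb P_x$ from each initial state, $F$ is a special semimartingale with

- drift $b(X_t)\,dt$,
- continuous quadratic variation $a(X_t)\,dt$, and
- jump compensator $\nu(X_t,dz)\,dt$, where $\nu(x,\cdot)$ is carried by $[-f(x),\infty)\setminus\{0\}$.

The coefficients need only be measurable. We require the function

$$
\kappa:=1+|b|+l^-+a+\int(z^2\wedge|z|)\,\nu(\cdot,dz)
$$

to be finite, and locally integrable in time along almost every path. Thus $b=\mathcal Af$. The class includes the usual diffusions, jump diffusions, continuous-time Markov chains and differential equations.

**Proposition 3 (Persistent violations).** *Let $X$ be Itô–Markov, $f\le f_{\max}$ and $|l|\le\Lambda$. Given $\varepsilon,\sigma>0$, use $\varphi(v)=v$, $\ell=l$, a constant rate $q$, and stakes $\lambda_n=\theta B_n$ with*

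$$
\theta=\min\left\{\frac{\varepsilon}{5(\sigma^2+\Lambda^2/q)},\ \frac1{4(f_{\max}+\Lambda/q)}\right\}.
$$

*Let $\mathcal E_T$ be the event that $b-l\ge\varepsilon$ and $a+\int z^2\,d\nu\le\sigma^2$ at $X_t$ for almost every $t\le T$. Then*

$$
\mathbb P(\mathcal E_T,\ \tau>T)\le\tfrac2\delta\,e^{-2\theta\varepsilon T/5}.
$$

Every $\varepsilon>0$ is allowed, as there is no slack to overcome. The stake still depends on the violation. We now remove this dependence and allow intermittent violations.

### 3.3 A universal strategy

**Recurrence.** Let $\pi$ be an invariant measure of an Itô–Markov system that is finite on bounded sets. Fix a bounded measurable $w\ge0$ with $\pi(w)=1$, and put $C_t=\int_0^tw(X_s)\,ds$. We call $X$ *$\pi$-recurrent on an event $\Omega_0$* if, for every $u\in L^1(\pi)$ that is locally integrable along almost every path,

$$
C_t\to\infty\quad\text{and}\quad\frac1{C_t}\int_0^tu(X_s)\,ds\to\pi(u)\qquad\text{almost surely on }\Omega_0 . \tag{4}
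$$

If $\pi$ is a probability measure, we take $w=1$, so that $C_t=t$.

Property (4) holds with $\mathbb P(\Omega_0)=1$ for stationary ergodic systems, by Birkhoff's theorem. It also does so for positive or null Harris recurrent systems, by the ratio limit theorem (Azéma et al., 1967). For a reach–avoid system that may become trapped in a Harris recurrent class, $\Omega_0$ is the event of being trapped.

**Information rate.** Let $c\in[0,\infty]$. For $f(x)<c$ and $l(x)<\infty$, write $z_c=\min\{z,\,c-f(x)\}$ and

$$
\psi_c(x,\theta):=\theta\big(b(x)-l(x)\big)-\frac{\theta^2}2a(x)-\int\big(\theta z-\log(1+\theta z_c)\big)\,\nu(x,dz),
$$

$$
i_c(x):=\sup\{\psi_c(x,\theta):\ \theta\ge0,\ \theta f(x)<1\}.
$$

At all other states put $i_c(x)=0$. The *information rate* is

$$
I:=\pi(i_K)\in[0,\infty].
$$

The function $\psi_c(x,\cdot)$ is concave and vanishes at zero. Differentiating there gives

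$$
I>0\iff\pi\Big(f<K,\ \ b-\int(f+z-K)_+\,d\nu>l\Big)>0 . \tag{5}
$$

For $K=\infty$, condition (5) is simply $\pi(\mathcal Af>l)>0$. For finite $K$, jumps of $f$ are counted only up to level $K$.

For a diffusion, at a state with $f<K$ and excess $\Delta=b-l>0$,

$$
i_K=\frac{\Delta^2}{2a}\ \text{ if }\Delta f\le a,\qquad i_K=\frac\Delta f-\frac a{2f^2}\ \text{ otherwise}.
$$

**Experts.** An expert is specified by rationals $0<c<c'<K$, integers $m,R,q\ge2$, and a *step function* $g$. This is a function with nonnegative rational values that is constant on each of finitely many disjoint dyadic cubes and zero elsewhere. There are countably many experts, and none if $K=0$.

For each $(c,c')$, fix a concave nondecreasing $C^2$ function $\varphi$ that is the identity on $[0,c]$ and constant on $[c',\infty)$. Put $\ell=\varphi'(f)\max\{l,-m\}$, and let $\Lambda>0$ be an upper bound for $l$ on $\{f\le c'\}$.

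The expert has its own clock of constant rate $q$. It marks each tick independently with probability $1/q$. The marked ticks form a Poisson process of rate one and divide time into *rounds*. In a round that it *plays*, the expert samples at every tick, including both endpoints, and stakes

$$
\lambda_n=\min\{g(X_{T_n})B_n,\ 1-1/m\},
$$

with two exceptions:

- The stake is zero throughout if the round starts outside the ball $O_R=\{|x|\le R\}$.
- The stake is zero for the rest of the round once the round's accumulated log return leaves $(-R,R)$.

In unplayed rounds the expert stakes zero and needs no samples. Cutting off the log return is what lets us avoid moment assumptions.

**Mixing experts.** A *sampling budget* is a nondecreasing function $r:[0,\infty)\to(0,\infty)$. Enumerate the experts by $j\ge1$. Expert $j$, whose rate is $q_j$, plays each round that starts after time $s_j$ independently with probability $p_j$.

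- If $r$ is bounded, take $s_j=j$ and $p_j=\min\{1,\ 2^{-j}r(0)/(2q_j)\}$.
- If $r(t)\to\infty$, take $p_j=1$ and increasing times $s_j\ge j$ with $r(s_j)\ge2(q_1+\dots+q_j)$.

The *universal monitor* alarms at the first time $\tau_\delta$ at which some expert $j$ has wealth at least $2^j/\delta$. Only finitely many experts are active at any time.

**Theorem 4 (Completeness and delay).** *For every certificate and budget, the universal monitor takes at most $\int_0^tr(s)\,ds$ samples in $(0,t]$ in expectation. It satisfies (2) for every process satisfying (1). If $X$ is Itô–Markov and $\pi$-recurrent on $\Omega_0$, and $I>0$, then almost surely on $\Omega_0$:*

1. *$\tau_\delta<\infty$ for every $\delta$;*
2. *if $r(t)\to\infty$, then*

$$
\limsup_{\delta\downarrow0}\frac{C_{\tau_\delta}}{\log(1/\delta)}\le\frac1I .
$$

Proposition 3 and Theorem 4 are proved in Appendix C.

## 4 Limits of monitoring

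We ask whether the rate $I$ can be improved, and whether randomness is needed. The proofs are in Appendix D.

**Optimality.** A *resting state* is a state $o$ with $f(o)=0$ and $l(o)\ge0$, such as a target state at which a ranking function vanishes.

**Theorem 5 (Lower bound).** *Suppose that a resting state exists, and let $X$ be Itô–Markov and $\pi$-recurrent on $\Omega_0$. Assume that $\pi(f=K,\ b>l)=0$. Assume also that $i_{c_*}$ is $\pi$-integrable and locally integrable along almost every path, for some $c_*>K$ if $K<\infty$, and for $c_*=\infty$ otherwise.*

*For each $\delta$, let $\tau'_\delta$ be the alarm time of any sampling monitor valid at level $\delta$. If $K=\infty$, any valid path monitor is also allowed. Then:*

1. *for every $s<1/I$,*

$$
\mathbb P\big(\Omega_0,\ \tau'_\delta<\infty,\ C_{\tau'_\delta}\le s\log(1/\delta)\big)\to0\qquad(\delta\downarrow0);
$$

2. *if $\pi$ is a probability measure, $X_0\sim\pi$ and $I=0$, then $\mathbb P(\tau'_\delta<\infty)\le\delta$.*

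The competing monitors may be designed with full knowledge of the deployed dynamics. Under these hypotheses, if $I>0$ and $r(t)\to\infty$, Theorems 4 and 5 give

$$
\frac{C_{\tau_\delta}}{\log(1/\delta)}\longrightarrow\frac1I\qquad\text{in probability on }\Omega_0 .
$$

For $K=\infty$, observing the whole path and knowing the dynamics therefore bring no first-order gain. Part 2 shows that, for stationary systems, (5) is also necessary for detection.

**Necessity of random sampling.** In Example 1 we have $K=\infty$ and $I=1/2$. The universal monitor alarms almost surely under every budget, and at time $(2+o(1))\log(1/\delta)$ in probability under an unbounded one. Since $A_t=t/2$, the factor $e^{-A_\tau}$ in its guarantee (2) cannot be replaced by $e^{-\alpha A_\tau}$ with $\alpha<1$.

**Theorem 6 (Deterministic monitors are incomplete).** *In Example 1, no deterministic monitor that is valid at a level $\delta<1$ ever alarms. This remains true if validity is required only for solutions of smooth autonomous differential equations that satisfy $\mathcal Af\le l$ everywhere.*

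The example has $\mathcal S=\mathcal X$, $f\ge0$ and bounded $l$, so it lies within the setting of Giacobbe et al. No choice of stakes or of adaptive deterministic sampling times can detect it without further knowledge of the dynamics.

## 5 Related work

The closest work is Giacobbe et al. (2026). We take from it the monitoring problem, the normalised scores and the launching of experts, within the betting framework surveyed by Ramdas et al. (2023). Cao et al. (2026) monitor learned barrier certificates by betting and prove false-alarm bounds. Kurečka et al. (2026) show that betting monitors dominate all valid monitors for polytopic robust models on finite state spaces. Sethi et al. (2026) obtain first-order optimal expected stopping times for finite ergodic Markov chains with composite nulls, and Agrawal et al. (2025) treat independent data. These last four works concern discrete time, where nothing happens between observations.

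Several of our tools have earlier origins. Poisson sampling avoids aliasing (Shapiro and Silverman, 1960), sees time averages (Wolff, 1982), and gives exact moment conditions for generators (Duffie and Glynn, 2004). The function $i_\infty$ is the growth rate of a constrained numéraire portfolio (Karatzas and Kardaras, 2007). It is a continuous-time analogue of the dual divergence formula of Honda and Takemura (2010). Our lower bound uses the duality between log-optimal bets and least favourable nulls (Larsson et al., 2025), and restores missing mass by killing, in the spirit of Föllmer (1972). Combining countably many strategies to obtain universal growth follows Algoet (1992).

## 6 Conclusion

Random sampling turns a valid continuous-time monitor into one that is also complete for detectable recurrent violations and first-order optimal. The critical level $K$ identifies what samples can reveal when the process is not absorbed. Our optimality statement is asymptotic in $\delta$, and it compares monitors that are valid also for systems with hidden state. The universal monitor is not tuned for moderate $\delta$, and we have not evaluated it experimentally. Determining the optimal delay under a bounded sampling rate remains open.

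## A Continuous Time

Besides Itô's formula and optional stopping, we use three standard facts.

**Strong law** (Liptser, 1980). A locally square-integrable martingale $N$, in discrete or continuous time, satisfies $N_t=O(1)+o(\langle N\rangle_t)$ almost surely.

**Lenglart's inequality** (see Jacod and Shiryaev, 2003, I.3.30). Let $Z\ge0$ be càdlàg and adapted. Let $V$ be continuous, adapted and nondecreasing, with $V_0=0$. Suppose that $\mathbb EZ_T\le\mathbb EV_T$ for all bounded stopping times $T$. Then, for every stopping time $T$ and all $s,j>0$,

$$
\mathbb P\Big(\sup_{t\le T}Z_t\ge s,\ V_T\le j\Big)\le j/s .
$$

**Change of measure** (Jacod and Shiryaev, 2003, II.1.33 and III.3.24). Let $X$ be Itô–Markov. Write $F^{\mathrm c}$ for the continuous martingale part of $F$, and $\tilde\mu$ for its compensated jump measure. Integrands against them are evaluated at $X_{t-}$. Let $\theta(x)$ and $\rho(x,z)>0$ be measurable, and suppose that

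$$
\theta^2a+\int(\sqrt\rho-1)^2\,d\nu+\int|z(1-\rho)|\,d\nu
$$

is locally integrable along the path. Then the stochastic exponential $L$ of $-\int\theta\,dF^{\mathrm c}+(\rho-1)*\tilde\mu$ is a positive local martingale.

If a bounded stopping time $\sigma$ reduces $L$, then under $d\mathbb Q=L_\sigma\,d\mathbb P$ and up to time $\sigma$, the process $F$ has jump kernel $\rho\nu$ and drift

$$
b^{\mathbb Q}=b-\theta a-\int z(1-\rho)\,d\nu .
$$

**Ticks.** A clock of constant rate $q$ is independent of $X$. Conditioning on $X$ shows that its ticks almost surely avoid the jumps of $X$ and $F$. It also shows that a bounded function of the current state and the previous sample, summed over the ticks, is compensated by $q$ times its time integral.

## B Validity

**Proof of Lemma 1.** Condition on $\mathcal H_n$. Once the coins and $e_0,\dots,e_{n-1}$ are fixed, $T_n$ is a finite stopping time of the system. We may therefore shift time so that $T_n=0$. Write $q=q_n$ and $\theta=\lambda_n/B_n$. The claim is trivial for $\theta=0$, so let $\theta>0$.

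*Step 1: We define a discount rate.* Put

$$
u_t=1+\theta\big(\varphi(F_t)-\varphi(F_0)\big),\qquad
\alpha_t=\frac{\theta\,\varphi'(F_t)\,(\beta_t-l(X_t))_+}{u_t}.
$$

Since $\theta B_n\le1$, we have $u_t\ge\theta(\varphi(F_t)+\Lambda/q)\ge\theta\Lambda/q$. Thus $\alpha$ is locally integrable, and $u_t-\theta\ell(X_t)/q\ge0$. Concavity gives $v\varphi'(v)\le\varphi(v)$, so

$$
\alpha_t\le(\beta_t-l(X_t))_+/F_t . \tag{6}
$$

*Step 2: We construct a supermartingale.* Let $d_t=\exp(-qt-\int_0^t\alpha_s\,ds)$ and

$$
Z_t=d_tu_t+\int_0^tq\,d_s\big(u_s-\theta\ell(X_s)/q\big)\,ds\ge0,\qquad Z_0=1 .
$$

By (1) and Itô's formula, $\varphi(F_t)-\varphi(F_0)-\int_0^t\varphi'(F_s)\beta_s\,ds$ is a local martingale minus a nondecreasing process. This uses $\varphi'\ge0$, and concavity for the second-order and jump terms. Integration by parts gives the same decomposition for $Z-1$, with an additional drift

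$$
d_t\big(\theta\varphi'(F_t)\beta_t-\theta\ell(X_t)-\alpha_tu_t\big).
$$

This drift is nonpositive, because $\varphi'(f)l\le\ell$ implies $\varphi'\beta\le\ell+\varphi'(\beta-l)_+$. Hence $Z$ is bounded above by a local martingale that starts at one. That local martingale is nonnegative, so $\mathbb EZ_t\le1$.

*Step 3: We integrate out the next tick.* Drop the term $d_tu_t$ and let $t\to\infty$. The next gap $T$ has density $qe^{-qs}$ and is independent of the system. We obtain

$$
\mathbb E\Big[e^{-\int_0^T\alpha_s\,ds}\big(u_T-\theta\ell(X_T)/q\big)\Big]\le1 .
$$

The second factor is $1+\lambda_nW_n$, and (6) completes the proof. ∎

**Proof of Theorem 2.** By Lemma 1, $M_ne^{-A_{T_n}}$ is a nonnegative $(\mathcal H_n)$-supermartingale with initial value one. Optional stopping at $n_\delta$, where $M_{n_\delta}\ge1/\delta$, gives (2). The same argument applied to the $(\mathcal F_n)$-supermartingale $M_n\prod_{k<n}(1+\lambda_k(\mu_k)_+)^{-1}$ gives (3). ∎

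## C Power

**Proof of Proposition 3.** For $T_n\le t<T_{n+1}$, put $u_t=1+\theta(F_t-F_{T_n})$ and $V_t=M_nu_t$. The quantities $u$, $u-\theta l/q$ and, for almost all jump sizes, $u+\theta z$ lie in $[3/4,5/4]$. By Itô's formula, $1/V$ has drift $D_t/V_t$, where

$$
D=-\frac{\theta(b-l)}u+\frac{\theta^2a}{u^2}+\int\frac{\theta^2z^2}{u(u+\theta z)}\,d\nu+\frac{\theta^2l^2}{q\,u\,(u-\theta l/q)} .
$$

On $\mathcal E_T$, for almost every $t\le T$,

$$
D_t\le-\tfrac45\theta\varepsilon+2\theta^2(\sigma^2+\Lambda^2/q)\le-\tfrac25\theta\varepsilon .
$$

The process $V_t^{-1}\exp(-\int_0^tD_s\,ds)$ is a positive local martingale starting at one. Hence $\mathbb E[V_T^{-1};\mathcal E_T]\le e^{-2\theta\varepsilon T/5}$. On $\{\tau>T\}$ we have $V_T\le2/\delta$, which proves the claim. ∎

**Return of a round.** For a given expert, let $\gamma(x)$ be the expected log return of a played round that starts at $x$. Every betting factor lies in $[1/m,\ 1+(c'+m)\max g]$. The log return of a round is therefore bounded in absolute value by $R+\Gamma$, where $\Gamma$ depends only on $m$, $c'$ and $\max g$. In particular, $\gamma$ is bounded. It vanishes outside $O_R$.

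**Lemma 7 (Growth of one expert).** *Let $G_t$ be the wealth at time $t$ of an expert that plays with probability $p$. Under (4), $\log G_t/C_t\to p\,\pi(\gamma)$ almost surely on $\Omega_0$.*

*Proof.* Let $S_1<S_2<\cdots$ be the marked ticks after the expert's launch time $s_j$. Let $u$ be bounded and vanish outside $O_R$. Given $X$, the process

$$
\sum_{S_k\le t}u(X_{S_k})-\int_{s_j}^tu(X_s)\,ds,\qquad t\ge s_j,
$$

is a martingale with bracket $\int_{s_j}^tu^2(X_s)\,ds$, which is $O(C_t)$ on $\Omega_0$. The strong law and (4) give

$$
\frac1{C_t}\sum_{S_k\le t}u(X_{S_k})\to\pi(u)\qquad\text{almost surely on }\Omega_0. \tag{7}
$$

Let $\xi_k$ be the log return of the round starting at $S_k$. By the Markov property, $\sum_{k\le n}(\xi_k-p\gamma(X_{S_k}))$ is a martingale. Its bracket is at most $(R+\Gamma)^2\sum_{k\le n}\mathbf 1_{O_R}(X_{S_k})$. By the strong law and (7) with $u=\mathbf 1_{O_R}$, the sum of its increments over $S_k\le t$ is $o(C_t)$.

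Finally, $\log G_t$ differs from $\sum_{S_k\le t}\xi_k$ by at most $2(R+\Gamma)$. Apply (7) with $u=\gamma$. ∎

**Lemma 8 (The experts attain the information rate).** *If $I>0$, the supremum of $\pi(\gamma)$ over all experts is at least $I$.*

*Proof.*

*Step 1: We choose a measurable target.* Take positive rationals $c_m<K$ increasing to $K$. Enumerate the nonnegative rationals as $\theta_1=0,\theta_2,\dots$. Let $\psi^m$ be $\psi_{c_m}$ with $l$ replaced by $\max\{l,-m\}$. For $m\ge2$, put

$$
h_m(x)=\max\{\psi^m(x,\theta_k):\ k\le m,\ \theta_kf(x)\le1-2/m\}
$$

on $\{|x|\le m,\ f(x)<c_m\}$, and $h_m=0$ elsewhere.

If $f(x)<K$ and $\theta f(x)<1$, dominated convergence gives $\psi^m(x,\theta)\uparrow\psi_K(x,\theta)$. Since $\psi_K$ is continuous in $\theta$, we get $0\le h_m\uparrow i_K$. Hence $\pi(h_m)\uparrow I$.

Fix $m$, write $h=h_m$ and $c=c_m$, and fix a rational $c'\in(c,K)$. It suffices to show that $\sup\pi(\gamma)\ge\pi(h)$.

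Let $g_0(x)$ be the first maximiser in the definition of $h(x)$, and zero off the indicated set. It has finitely many rational values and bounded support, and $g_0f\le1-2/m$. Until Step 5 we allow an expert to use $g_0$, and we write $\gamma_{R,q}$ for its return. We take $q\ge m\Lambda\max g_0$, so that its stake before any cut-off is exactly $g_0(X_{T_n})B_n$. Below, $\Gamma$ denotes constants that do not depend on $R$, $q$ or the initial state.

*Step 2: We interpolate the log wealth.* Work under $\mathbb P_x$, with a round starting at time $0$. Ignore the cut-off and the end of the round for now. For a state $y$, put

$$
u_y(v)=1+g_0(y)\big(\varphi(v)-\varphi(f(y))\big)\ge2/m,\qquad\Phi_y=\log u_y .
$$

The functions $\Phi_y$, $\Phi_y'$ and $\Phi_y''$ are bounded, uniformly in $y$. For $T_n\le t<T_{n+1}$, define

$$
Y_t=\sum_{k<n}\log(1+\lambda_kW_k)+\Phi_{X_{T_n}}(F_t).
$$

At each tick, $Y$ equals the accumulated log return. Let $\eta(t)$ be the last tick before $t$. Itô's formula gives

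$$
Y_t=\int_0^t\Psi_q(X_{\eta(s)},X_s)\,ds+N_t,
$$

where $N$ is a local martingale and, with $v=f(y')$,

$$
\begin{aligned}
\Psi_q(y,y')={}&\Phi_y'(v)\,b(y')+\tfrac12\Phi_y''(v)\,a(y')
+\int\big(\Phi_y(v+z)-\Phi_y(v)-\Phi_y'(v)z\big)\,\nu(y',dz)\\
&+q\log\Big(1-\frac{g_0(y)\,\ell(y')}{q\,u_y(v)}\Big).
\end{aligned}
$$

The fraction in the last term is at most $1/2$, and its absolute value is at most $\Gamma/q$. Together with Taylor's theorem, this gives

$$
|\Psi_q(y,y')|\le\Gamma\kappa(y'),\qquad d\langle N\rangle_t\le\Gamma\kappa(X_t)\,dt .
$$

Let $\sigma_n=\inf\{t:\int_0^t\kappa(X_s)\,ds=n\}$. These times depend only on $X$, satisfy $\sigma_n\le n$, and tend to infinity. By Doob's inequality,

$$
\mathbb E_x\sup_{t\le\sigma_n}|Y_t|\le\Gamma n+2\sqrt{\Gamma n}. \tag{8}
$$

*Step 3: We let the clock rate grow.* Fix a path of $X$. Almost every $t>0$ is a continuity point of $F$ and a Lebesgue point of $s\mapsto g_0(X_s)$. The lag $t-\eta(t)$ is distributed as the minimum of $t$ and an exponential variable of rate $q$. Since $g_0$ has finite range, at each such $t$ we have, as $q\to\infty$,

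$$
\mathbb P\big(g_0(X_{\eta(t)})=g_0(X_t)\mid X\big)\to1,\qquad F_{\eta(t)}\to F_t\ \text{ in probability}.
$$

The function $\Psi_q(y,y')$ depends on $y$ only through $g_0(y)$ and $f(y)$. Its jump integrand is dominated by $\Gamma(z^2\wedge|z|)$. Thus $\Psi_q(X_{\eta(t)},X_t)$ converges in probability.

The limit is zero if $\theta:=g_0(X_t)$ is zero. Otherwise $F_t<c$, and the limit is

$$
\theta\big(b-\max\{l,-m\}\big)-\frac{\theta^2}2a-\int\Big(\theta z-\log\big(1+\theta(\varphi(f+z)-f)\big)\Big)\,d\nu,
$$

evaluated at $X_t$. Because $\varphi(v)\ge\min\{v,c\}$, the limit is at least $h(X_t)$ in both cases. In particular, $h(X_t)\le\Gamma\kappa(X_t)$. Dominated convergence now yields

$$
\mathbb E_x\int_0^{\sigma_n}\big(h(X_t)-\Psi_q(X_{\eta(t)},X_t)\big)_+\,dt\to0\qquad(q\to\infty). \tag{9}
$$

*Step 4: We account for the cut-off.* Let $x\in O_R$. Let $S$ be the end of the round, which is standard exponential and independent of $X$. Let $\bar S$ be the minimum of $S$ and the first tick with $|Y|\ge R$. The round returns $Y_{\bar S}$, and $|Y|\le R+\Gamma$ on $[0,\bar S]$. Optional stopping at $\bar S\wedge\sigma_n$ gives

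$$
\gamma_{R,q}(x)\ge\mathbb E_x\int_0^{\bar S\wedge\sigma_n}\Psi_q(X_{\eta(t)},X_t)\,dt-2(R+\Gamma)\,\mathbb E_xe^{-\sigma_n}. \tag{10}
$$

Fix $k\le n$. By (8), the probability of a cut-off before $\sigma_k$ is $O(1/R)$, uniformly in $q$. Also $0\le\int_0^{\sigma_k}h(X_t)\,dt\le\Gamma k$. Hence, for a constant $\Gamma_k$,

$$
\mathbb E_x\int_0^{\bar S\wedge\sigma_n}h(X_t)\,dt\ge\Big(\mathbb E_x\int_0^{\sigma_k}e^{-t}h(X_t)\,dt-\frac{\Gamma_k}R\Big)_+ .
$$

Insert this bound and (9) into (10). Let $q\to\infty$ and then $n\to\infty$. The right-hand side above is then a lower bound for $\liminf_q\gamma_{R,q}(x)$.

For fixed $R$, the functions $\gamma_{R,q}$ are uniformly bounded and vanish outside $O_R$, which has finite measure. Fatou's lemma gives

$$
\liminf_{q\to\infty}\pi(\gamma_{R,q})\ge\int_{O_R}\Big(\mathbb E_x\int_0^{\sigma_k}e^{-t}h(X_t)\,dt-\frac{\Gamma_k}R\Big)_+\pi(dx).
$$

Let $R\to\infty$ and then $k\to\infty$. By monotone convergence and invariance of $\pi$, the right-hand side tends to $\int_0^\infty e^{-t}\pi(h)\,dt=\pi(h)$.

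*Step 5: We pass to a step function.* Fix $R$ and $q$. Since $\pi$ is finite on bounded sets, there are step functions $g\le\max g_0$ with $\pi(g\ne g_0)$ arbitrarily small.

Run $g$ and $g_0$ on the same round. Their returns agree unless some stake is chosen at a state in $\{g\ne g_0\}$. A round has $q$ intervals on average, independently of the gaps and of $X$. When the initial state is integrated against $\pi$, the state at each tick again has measure $\pi$. The two values of $\pi(\gamma)$ therefore differ by at most $2(R+\Gamma)\,q\,\pi(g\ne g_0)$, which can be made arbitrarily small. ∎

**Proof of Theorem 4.** A tick of expert $j$ is sampled only if one of its two adjacent intervals belongs to a played round. The expert's sampling intensity is thus at most $2p_jq_j$ after $s_j$, and zero before. Both choices of $(s_j,p_j)$ make the total intensity at time $t$ at most $r(t)$.

Let $\tau^j$ be the first time expert $j$ has wealth at least $2^j/\delta$. Theorem 2 applies to it at level $2^{-j}\delta$, with the marks and the decisions to play among the coins. Since $s_j\to\infty$, a finite $\tau_\delta$ equals some $\tau^j$. Summing (2) over $j$ gives (2) for $\tau_\delta$.

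Let $0<I'<I$. By Lemma 8, some expert $j$ has $\pi(\gamma)>I'$. By Lemma 7, almost surely on $\Omega_0$ its log wealth exceeds $p_jI'C_t$ for all large $t$. This proves part 1. The function $C$ is continuous and unbounded on $\Omega_0$, so for all small $\delta$,

$$
C_{\tau_\delta}\le\frac{\log(2^j/\delta)}{p_jI'} .
$$

If $r(t)\to\infty$, then $p_j=1$. Letting $I'\uparrow I$ along a sequence proves part 2. ∎

## D Lower Bounds

We modify the deployed system so that the certificate holds, and measure the cost of the modification. Throughout the proof of Theorem 5, take $c=\infty$ if $K=\infty$, and a finite $c\in(K,c_*]$ otherwise. Since $i_c\le i_{c_*}$, the process $J_t=\int_0^ti_c(X_s)\,ds$ is finite.

**Lemma 9 (Local modification).** *There are measurable functions $\theta,k:\mathcal X\to[0,\infty)$ with the following properties. Put $\rho=1/(1+\theta z_c)$, read as $1$ where $\theta=0$. Then $0<\rho<\infty$ holds $\nu$-almost everywhere, and wherever $i_c<\infty$,*

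$$
i_c=k+\frac{\theta^2}2a+\int(\rho-1-\log\rho)\,d\nu, \tag{11}
$$

$$
b-\theta a-\int(z-\rho z_c)\,d\nu-kf\le l\qquad\text{on }\{f<c\}, \tag{12}
$$

$$
z(1-\rho)\ge0,\qquad\theta a+\int z(1-\rho)\,d\nu\le(b-l)_+ . \tag{13}
$$

*Proof.* Put $\theta=k=0$ where $f\ge c$, $l=\infty$ or $i_c=\infty$. The claims are immediate there. At any other state, write $\psi=\psi_c(x,\cdot)$. On $[0,1/f)$,

$$
\psi'(\theta)=b-l-\theta a-\int\Big(z-\frac{z_c}{1+\theta z_c}\Big)\,d\nu .
$$

The integrand is nonnegative and nondecreasing in $\theta$, and $\psi'$ is continuous. Let $\theta$ be the first point at which $\psi'\le0$, or $1/f$ if there is none. This choice is measurable.

We check that $\theta$ is finite. Otherwise $f=0$ and $\psi'>0$ on $[0,\infty)$. Monotone convergence then gives $a=0$ and $\int z\,d\nu\le b-l$, and

$$
\psi(\vartheta)=\vartheta\Big(b-l-\int z\,d\nu\Big)+\int\log(1+\vartheta z_c)\,d\nu .
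$$

Here all jumps are positive. Since $\psi$ is strictly increasing, one of the two terms is nonzero, and that term tends to infinity. This contradicts $i_c<\infty$.

If $\theta=1/f$, monotone convergence extends the formulas for $\psi$ and $\psi'$ to this endpoint, with $\psi'(\theta)\ge0$. In particular, $1+\theta z_c>0$ holds $\nu$-almost everywhere.

In all cases $i_c=\psi(\theta)$. Put $k=\theta\psi'(\theta)\ge0$. Since $\theta z_c\rho=1-\rho$, computing $\psi-\theta\psi'$ gives (11).

If $\theta<1/f$, then $\psi'(\theta)\le0=k$. If $\theta=1/f$, then $\psi'(\theta)=kf$. This proves (12).

Finally, $z$ and $z_c$ have the same sign, so $0\le z(1-\rho)\le z-\rho z_c$. When $\theta>0$ we have $\psi'(\theta)\ge0$, which gives (13). When $\theta=0$, (13) is trivial. ∎

Write $y=-\log\rho$. We use the elementary bounds

$$
(\sqrt\rho-1)^2\le\rho-1-\log\rho,\qquad y^2\wedge|y|\le3(e^{-y}-1+y)=3(\rho-1-\log\rho). \tag{14}
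$$

By (11), (13) and (14), the change of measure in Appendix A applies. The local martingale $N=\int\theta\,dF^{\mathrm c}+y*\tilde\mu$ is also well defined. The formula for the stochastic exponential and (11) give

$$
L_t\exp\Big(-\int_0^tk(X_s)\,ds\Big)=e^{-J_t-N_t}. \tag{15}
$$

**Lemma 10 (Cost of an alarm).** *Every sampling monitor that is valid at level $\delta$ satisfies*

$$
\mathbb E\big[e^{-J_\tau-N_\tau};\ \tau<\infty\big]\le\delta .
$$

*If $c=\infty$, so does every valid path monitor.*

*Proof.* Let $\sigma$ be a bounded stopping time that reduces $L$, and let $d\mathbb Q=L_\sigma\,d\mathbb P$. The seed remains independent of the system under $\mathbb Q$. Using an independent exponential variable, add a time $\zeta$ with hazard rate $k(X_t)$. Throughout, $\tau$ is the alarm time on the path $X$. We claim that

$$
\mathbb Q(\tau<\zeta\wedge\sigma)\le\delta . \tag{16}
$$

By optional stopping and (15), the left-hand side equals $\mathbb E[e^{-J_\tau-N_\tau};\tau<\sigma]$. Letting $\sigma\uparrow\infty$ along a localising sequence then proves the lemma.

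*Case 1: $c=\infty$.* Let $X'$ equal $X$ before $\zeta\wedge\sigma$, and the resting state from then on. Before that time, $f(X')$ has $\mathbb Q$-drift $b^{\mathbb Q}-kf$, which is at most $l$ by (12). The additional jump at $\sigma$ is downward, as (1) permits. Afterwards the drift is $0\le l(o)$.

Hence the certificate holds for $X'$. On $\{\tau<\zeta\wedge\sigma\}$ the monitor also alarms on $X'$, so validity gives (16).

*Case 2: $K<c<\infty$.* We additionally insert short excursions that the samples miss. Fix $K<c_0<c_1<c$. By the definition of $K$, there are states $x_n$ with $f(x_n)\le c_0$ and $l(x_n)\ge n$.

Define a switch that is initially off. It is turned on

- whenever $F$ jumps from below $c_1$ to above $c$, and
- at the points of an auxiliary point process which, given $X$, is Poisson with intensity $\mathbf 1\{F_t\ge c_1\}\,(b-l)_+(X_t)/(c_1-c_0)$.

These *on-times* do not depend on $n$. They are locally finite, because $F$ is càdlàg and $\kappa$ is locally integrable. The switch is turned off at rate $n/(1+F_{t-})$. To couple all $n$, take one independent unit Poisson process on $[0,\infty)^2$, and use its points $(t,v)$ with $v\le n/(1+F_{t-})$.

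Before $\zeta\wedge\sigma$, let $X^n$ equal $x_n$ while the switch is on and $X$ while it is off. From $\zeta\wedge\sigma$ onwards, let $X^n=o$. Before that time, the $\mathbb Q$-drift of $f(X^n)$ is bounded as follows.

- *Switch on.* The drift is at most $\frac n{1+F}\,(F-f(x_n))\le n\le l(x_n)$.
- *Switch off, $F\ge c_1$.* Turning the switch on lowers $f(X^n)$ by at least $c_1-c_0$. Since $b^{\mathbb Q}\le b$ by (13), the drift is at most $b-(b-l)_+\le l$.
- *Switch off, $F<c_1$.* Jumps that would end above $c$ end at $f(x_n)<c$ instead. By (12), the drift is at most

$$
b^{\mathbb Q}-\int(z-z_c)\,\rho\,d\nu-kf=b-\theta a-\int(z-\rho z_c)\,d\nu-kf\le l .
$$

All these drifts are locally integrable. For the redirected jumps, note that they have size at least $c-c_1$ and satisfy $\rho\le1$. Thus the certificate holds for each $X^n$.

Consider the monitor's sampling times on $X$. Given the seed, each is fixed at the preceding one, and is therefore predictable. The jump compensator of $F$ is absolutely continuous, so $F$ almost surely does not jump at these times. They also almost surely avoid the auxiliary points. Hence none of them is an on-time.

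On $\{\tau<\zeta\wedge\sigma\}$ there are finitely many samples up to $\tau$. Each is separated from the last earlier on-time, if there is one, by a nonempty open interval. For all large $n$, each such interval contains an off-time. Then $X^n$ and $X$ agree at all these samples. By induction over the samples, the monitor behaves identically on both paths, and so alarms on $X^n$. Validity for each $X^n$ and Fatou's lemma give (16). ∎

**Proof of Theorem 5.**

*Step 1: If $K<\infty$, then $\pi(i_c)\downarrow I$ as $c\downarrow K$.* Where $f>K$, we have $i_c=0$ for $c$ close to $K$. Where $f=K$ and $b\le l$, we have $i_c=0$ for all $c$. Where $f<K$, uniformly in $\theta$,

$$
0\le\psi_c-\psi_K=\int\log\frac{1+\theta z_c}{1+\theta z_K}\,d\nu\le\nu(z>K-f)\,\log\frac{c-f}{K-f}\longrightarrow0 .
$$

Dominated convergence, with bound $i_{c_*}$, proves the claim. If $K=\infty$, then $\pi(i_c)=I$ already.

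*Step 2: We bound the martingale $N$.* For $v\ge1$, put $\epsilon_v=\int_{|y|>v}|y|\,d\nu$. By (11) and (14), $\epsilon_v\le3i_c$. Hence $\pi(\epsilon_v)\to0$ as $v\to\infty$.

Split $N$ into the compensated jumps with $|y|>v$ and the remainder. The total variation of the first part has compensator at most $2\int\epsilon_v(X_t)\,dt$. The remainder has bracket at most $3vJ$. Applying Lenglart's inequality to each part gives, for every stopping time $T$ and all $x,j,\eta>0$,

$$
\mathbb P\Big(\sup_{t\le T}|N_t|\ge2x,\ J_T\le j,\ \int_0^T\epsilon_v(X_t)\,dt\le\eta\Big)\le\frac{3vj}{x^2}+\frac{2\eta}x . \tag{17}
$$

*Step 3: We prove part 1.* It suffices to treat $s>0$. Choose $c$ and $\varepsilon>0$ with $s(\pi(i_c)+3\varepsilon)<1$. Put $n=s\log(1/\delta)$ and $t_n=\inf\{t:C_t>n\}$. By (4), almost surely on $\Omega_0$,

$$
\frac{J_{t_n}}n\to\pi(i_c),\qquad\frac1n\int_0^{t_n}\epsilon_v(X_t)\,dt\to\pi(\epsilon_v).
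$$

Use (17) with $T=t_n$, $x=\varepsilon n$, $j=(\pi(i_c)+\varepsilon)n$ and $\eta=(\pi(\epsilon_v)+1/v)n$. Letting $n\to\infty$ and then $v\to\infty$ shows that

$$
\mathbb P\Big(\Omega_0,\ \sup_{t\le t_n}(J_t+N_t)>(\pi(i_c)+3\varepsilon)n\Big)\to0 .
$$

The inequality $C_{\tau'_\delta}\le n$ implies $\tau'_\delta\le t_n$. Lemma 10 therefore bounds the probability in part 1 by

$$
\delta\,e^{(\pi(i_c)+3\varepsilon)n}+o(1)=\delta^{\,1-s(\pi(i_c)+3\varepsilon)}+o(1)\to0 .
$$

*Step 4: We prove part 2.* Fix a time $t$. By stationarity, $\mathbb EJ_t=t\,\pi(i_c)$. This is zero if $K=\infty$, and tends to zero as $c\downarrow K$ otherwise. By (17) with $v=1$ and $\eta=3j$, the supremum of $|J+N|$ on $[0,t]$ is correspondingly zero, or tends to zero in probability. Lemma 10 gives $\mathbb P(\tau'_\delta\le t)\le\delta$. Let $t\to\infty$. ∎

**Proof of Theorem 6.** Suppose that a deterministic monitor alarms on the rotation after sampling at times $0=T_0<\dots<T_n$. Regard these times as angles. They divide the circle into finitely many arcs.

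*Step 1: We choose a height profile.* There is a smooth function $h$ on the circle, with values in $[-1,1]$, that equals $-1$ at the sampled angles and integrates to zero over each arc.

To construct it on an arc, take a smooth $\chi$ with values in $[0,1]$ that is supported inside the arc and equals one on more than half of it. The integral of $-1+2\alpha\chi$ over the arc is negative for $\alpha=0$ and positive for $\alpha=1$. It therefore vanishes for some $\alpha\in(0,1)$.

*Step 2: We define a system for which the certificate holds.* Let $\chi_0$ be smooth, zero near $0$, and equal to one on $[e^{-7},\infty)$. Writing $\vartheta$ for the angle of $(x_1,x_2)$, consider

$$
(\dot x_1,\dot x_2)=(-x_2,x_1)+\frac{\varsigma(x_3)}{2(1+f)}\,(x_1,x_2),\qquad\dot x_3=\chi_0(f)\,h'(\vartheta).
$$

This vector field is smooth and satisfies $\mathcal Af=l$ everywhere. Its solution from $(1,0,-1)$ is given by

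$$
\vartheta=t,\qquad x_3=h(t),\qquad f+\log f=1+\int_0^th(s)\,ds .
$$

Indeed, the integral has absolute value less than $7$. Hence $f>e^{-7}$, and $\chi_0(f)=1$ along this curve.

*Step 3: The monitor cannot tell the systems apart.* At each $T_k$ the integral vanishes and $h(T_k)=-1$. The solution is therefore at $(\cos T_k,\sin T_k,-1)$. By induction over $k$, the monitor chooses the same sampling times and sees the same states as on the rotation. It thus alarms with probability one on a system for which the certificate holds, contradicting $\delta<1$. ∎
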